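# Revisiting Max-Sum Diffusion: No Computable Convergence Rate under Any Sweep Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-sum diffusion and related convex message passing methods are standard tools for MAP inference in graphical models. Diffusion is known to converge, and its updates fall below $\epsilon$ within $\mathcal O(1/\epsilon)$ sweeps. How quickly it approaches its limit has remained open. We show that no computable rate exists, and that reordering or damping the updates does not restore one. We construct a pairwise model with six variables and an open set of potentials on which, for *every* averaging schedule with a given delay bound and minimum weight, *(i)* the dual bound converges more slowly than any computable sequence and *(ii)* the $\mathcal O(1/\epsilon)$ stopping bound cannot be improved by any computable vanishing factor.

## 1 Introduction

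Max-sum diffusion, proposed by Kovalevsky and Koval in the 1970s (see Werner, 2007), is the earliest convex message passing method for maximum a posteriori (MAP) inference. It lowers an upper bound on the MAP value by repeatedly averaging max-marginals. Convergence of its iterates was a conjecture for decades, until Voráček and Werner (2024) proved it. They also showed that the updates become smaller than $\epsilon$ within $\mathcal O(1/\epsilon)$ sweeps. Their result, however, does not bound the distance that remains to the limit.

An example of Werner, reproduced by Voráček and Werner (2024, Example 2.5), shows how far apart these two quantities can be. Rescale it by $h>0$ and apply the coordinate descent underlying diffusion to

$$\max\{x_1-x_2-x_3,\;\; x_1+4h,\;\; x_1+x_2+x_3,\;\; -x_1+x_2+2h\}.$$

Starting from the origin, every sweep lowers all four pieces by $h$. No update exceeds $2h$, yet after $1/h$ sweeps the objective has fallen by one.

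Here the speed $h$ is fixed by the data. One could therefore still hope for a good asymptotic rate on each fixed model. Failing that, one could hope for a rate on generic potentials, or for a well-chosen or reshuffled update order. We rule out each of these possibilities.

**Contributions.** We analyze a family of averaging schedules that contains diffusion in both its edge-wise and node-wise forms.

- We construct an open set of potentials on which, under every schedule in the family, the distance from the bound to its limit eventually exceeds any computable sequence decreasing to zero.
- On the same set, we show that the $\mathcal O(1/\epsilon)$ stopping bound admits no computable improvement.
- We show that it is undecidable whether the bound reaches the MAP value, even among instances where the answer is the same for all schedules.

The main tool is a class of models on which all schedules follow one differential equation, up to a time change and a small error, while selected quantities are protected from accumulating that error.

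**Previous Work.** Besides diffusion, convex message passing includes TRW-S (Kolmogorov, 2006), max-marginal averaging (Johnson et al., 2007), MPLP (Globerson and Jaakkola, 2008) and convex max-product (Hazan and Shashua, 2010). Tourani et al. (2020) give a taxonomy. Kolmogorov (2006) and Schlesinger and Antoniuk (2011) proved local consistency in the limit, without rates. The work closest to ours is that of Voráček and Werner (2024), which we discuss in Section 5. Rates are known for smoothed updates, which define different algorithms (Meshi et al., 2012; Lee et al., 2020). Průša and Werner (2015) showed that the underlying relaxation is as hard as general linear programming. That result concerns the optimization problem rather than the iteration.

Universal computation is known for piecewise-affine maps (Koiran et al., 1994), systems with piecewise-constant derivatives (Asarin et al., 1995) and perturbed analytic flows (Graça et al., 2008). Chatziafratis et al. (2019) simulate space-bounded computation by online gradient descent. Our arithmetic by draining registers is in the style of Asarin et al. The passage from computation to slow convergence follows Specker (1949) and Radó (1962). Our task is to carry out such a computation with averaging steps whose order and weights we do not control.

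## 2 Preliminaries and Problem Statement

**Graphical Model.** A pairwise model has a graph, a finite label set at each node, and a real **table** $\theta_\alpha$ on each edge. Any chosen subset of the nodes also carries unary tables. The score of a labeling is the sum of the entries it selects, and the MAP value is the largest score. It is at most the **bound**

$$U(\theta)=\sum_\alpha\max\theta_\alpha .$$

For a table $\alpha$ at node $n$, the **max-marginal** $m_{\alpha,n}(x)$ is its largest entry with label $x$ at $n$. The **residual** is

$$\mathrm{res}(\theta)=\max_{n,x,\alpha,\alpha'}|m_{\alpha,n}(x)-m_{\alpha',n}(x)|.$$

**Averaging Steps.** A step chooses a node $n$ and a doubly stochastic matrix $W$ indexed by the tables at $n$. For every such table $\alpha$ and every label $x$, it adds

$$\sum_{\alpha'}W_{\alpha\alpha'}\,m_{\alpha',n}(x)-m_{\alpha,n}(x)$$

to all entries of $\alpha$ with label $x$ at $n$. A step preserves every score and does not increase $U$. A **schedule** is a sequence of steps $(n_t,W_t)$.

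**Assumption 2.1.** There are constants $B\in\mathbb N$ and $\beta>0$ with the following properties. Every diagonal entry of every $W_t$ is at least $\beta$. In any $B$ consecutive steps and at every node, the pairs $\{\alpha,\alpha'\}$ that receive weight $W_t(\alpha,\alpha')\ge\beta$ at that node connect all of its tables.

We call such a schedule **admissible**. The following methods are covered, with or without damping.

- Edge-wise max-sum diffusion (Werner, 2007) averages a unary table with one edge table.
- Node-wise diffusion averages all edge tables at a node and keeps no unary tables. TRW-S makes the same update when its trees are single edges.
- Convex max-product with uniform weights averages all tables at a node, including the unary one.
- Pairwise max-marginal averaging over edge subproblems averages two edge tables.

The updates within a sweep may come in any order. That order may change from sweep to sweep, at random or in response to the iterates.

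**Convergence Rates.** Write $U_t=U(\theta_t)$, $U_\infty=\lim_t U_t$ and $t_\epsilon=\min\{t:\mathrm{res}(\theta_t)\le\epsilon\}$. A **computable rate** is a computable nonincreasing function $\omega:\mathbb N\to\mathbb Q_{>0}$ that tends to zero. We ask whether $U_t-U_\infty=\mathcal O(\omega(t))$ for some computable rate. Both $\omega$ and the hidden constant may depend on the model and on the schedule.

## 3 Circuit Interpretation of Message Passing

**Circuits.** A **circuit** has finitely many **registers** and **bridges**. A bridge $b$ is an ordered pair $(S_b,S'_b)$ of nonempty multisets of registers, called its **sides**. Each occurrence of a register in a side is a **port**. Every register has the same number $2^k$ of ports, indexed by a group $Z\cong(\mathbb Z/2)^k$ of **sites**.

Given a level $y_i$ for each register, define

$$M_S=\max_{i\in S}y_i,\qquad D_b=M_{S_b}-M_{S'_b},\qquad H=\max_SM_S-\min_SM_S,$$

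where $S$ ranges over all sides. Let $\nu_b(i)$ be the number of ports of $i$ in $S'_b$ minus the number in $S_b$. We will realize the equation $\dot y_i=\sum_b\nu_b(i)D_b$.

**The Model of a Circuit.** Take distinct odd primes $p_1,\dots,p_k$ and set

$$\Gamma=\mathrm{SL}_2(\mathbb Z/p_1\cdots p_k),\qquad \sigma_0=I,\quad \sigma_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\quad \sigma_2=\begin{pmatrix}1&0\\2&1\end{pmatrix}.$$

Identify $Z$ with the central subgroup of matrices congruent to $\pm I$ modulo each prime. We use two classical facts. First, $\sigma_1,\sigma_2$ generate a free subgroup of finite index in $\mathrm{SL}_2(\mathbb Z)$ (Sanov, 1947). Second, by Selberg's theorem, the Cayley graphs of the groups $\Gamma$ with these generators have a spectral gap bounded below uniformly in the primes (see Lubotzky, 1994, Chapter 4).

The graph of the model is $K_{2,4}$, with hubs $u,v$ and middle nodes $n_0,n_1,n_2,o$. At every node except $o$, the labels are the pairs $(i,\gamma)$ of a register and an element of $\Gamma$. Node $o$ has the labels $(i,\gamma)$ with $\gamma\notin Z$, and two labels $b^1,b^2$ for each bridge. A hub label $(i,\zeta)$ with $\zeta\in Z$ represents a port. The **allowed** edge entries are as follows.

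- Label $(i,\gamma)$ at $n_j$ is paired with $(i,\gamma)$ at $u$ and with $(i,\gamma\sigma_j)$ at $v$.
- Label $(i,\gamma)$ at $o$ is paired with $(i,\gamma)$ at both hubs.
- Label $b^1$ is paired with the ports of $S_b$ at $u$ and the ports of $S'_b$ at $v$. For $b^2$, the two sides are exchanged.

All unary entries are allowed. The remaining entries equal $-\infty$ for now and will be made finite later.

An allowed entry involving a label $(i,\gamma)$ is a **cell** of register $i$. Every register has the same number $N$ of cells. In the **flat state** with levels $y^0$, all cells of $i$ equal $y_i^0$, and the unary entries of $b^1,b^2$ equal $M_{S_b}$. A state is **near** $y^0$ if its allowed entries differ from these values by less than $H(y^0)/N$.

**Schedule-Independent Dynamics.** The expander spreads each update over a whole register. The ports are far apart and have identical surroundings. As a result, a schedule sets one common speed for all bridges.

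**Lemma 3.1.** *Fix a circuit and $B,\beta$. There are $c,C>0$ such that, for each $\varepsilon>0$, the following holds for all sufficiently large primes. Start near some $y^0$ with $H(y^0)>0$ and run any admissible schedule. Then there are times $\tau_t$ with $\tau_0=0$ and $c/N\le\tau_{t+1}-\tau_t\le C/N$, and continuous piecewise-linear functions $y(\tau)$ and $Q_b(\tau)$, such that $\|y(0)-y^0\|_\infty\le\varepsilon H(y^0)$ and*

$$\dot y_i=\sum_b\nu_b(i)\dot Q_b,\qquad |\dot Q_b-D_b(y)|\le\varepsilon H(y). \tag{1}$$

*Moreover, with $y=y(\tau_t)$:*

1. *every table maximum of $\theta_t$ is within $CH$ of $\max_iy_i$;*
2. *every shift made by step $t$ has size at most $CH$;*
3. *$\mathrm{res}(\theta_t)\ge(\max_b|D_b|-\varepsilon H)/(2N+1)$.*

**Switches.** The error in (1) accumulates over time and would eventually erase any stored number. The next device prevents this.

A **switch** consists of two bridges $b,b'$ and two **twin** registers $p^+,p^-$. At site $1$, the port of $p^+$ lies in $S_b$ and that of $p^-$ in $S'_b$. At a second site $\zeta_0$, they lie in $S_{b'}$ and $S'_{b'}$, respectively. At every other site the two twins lie in a common side. The switch is **off** if, in each of the four sides of $b$ and $b'$, the level of the designated twin port exceeds that of every other port by at least $\varepsilon H$.

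**Lemma 3.2.** *In Lemma 3.1, we may also require the following. On any time interval during which a switch is off, $Q_b-Q_{b'}$ varies by at most $\varepsilon$ times the maximum of $H$ on that interval.*

This bound does not depend on the length of the interval.

**Register Programs.** A **register program** has a finite control and finitely many positive real data registers, and it runs forever. Each operation halves a register, doubles a register, or branches on which of two registers is smaller. Let $u_n$ be the operand of operation $n\ge0$, taking the smaller operand for a comparison. An execution is **separated** if every comparison involves two numbers that differ by a factor of at least $5/4$.

**Lemma 3.3.** *For every register program there are a circuit and constants $c,C>0$ with the following property for all sufficiently small $\varepsilon$. From rational initial data in $(0,1]$ whose execution is separated, one can compute rational levels $y^0$ in $[-C,0]$ with maximum $0$ and $H(y^0)>0$. Every trajectory satisfying the conclusions of Lemmas 3.1 and 3.2 then splits into consecutive finite time intervals, one for each operation. There are numbers $h_n>0$ with $h_{n+1}\le h_n/8$ and $h_n\le4^{-n}u_n$ such that, on interval $n$:*

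1. *$ch_n\le\max_b|D_b|\le H\le Ch_n$;*
2. *$\max_iy_i$ decreases at a rate between $ch_n$ and $Ch_n$;*
3. *its total decrease is between $cu_n$ and $Cu_n$.*

Thus each operation lowers the bound by an amount proportional to its operand, however slowly the circuit is running. Lemmas 3.1 and 3.2 are proved in Appendix A, and Lemma 3.3 in Appendix B.

## 4 Main Result

Fix $B$, $\beta$ and the set of nodes that carry unary tables.

**Theorem 4.1.** *There are label sets on $K_{2,4}$ and a nonempty open set $\Theta$ of finite potentials with the following property. For every $\theta_0\in\Theta$ and every admissible schedule, the iterates converge, and every computable rate $\omega$ satisfies*

$$\lim_{t\to\infty}\frac{U_t-U_\infty}{\omega(t)}=\infty,\qquad \limsup_{\epsilon\to0}\frac{\epsilon\,t_\epsilon}{\omega(\lfloor1/\epsilon\rfloor)}=\infty .$$

The set $\Theta$ is chosen before the schedule, and the schedule need not be computable. Since $U$ is Lipschitz, the first conclusion also holds for $\|\theta_t-\theta_\infty\|$. The values $B=32$ and $\beta=1/5$ cover all undamped methods listed in Section 2.

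*Proof outline.* Appendix C contains the complete argument, which has five steps.

**Step 1:** We write a register program that lists an undecidable set and, on finding an element $j$, performs an operation with operand about $2^{-j}$.

**Step 2:** The operands have a finite sum. Hence the iterates have finite total movement, uniformly over schedules.

**Step 3:** This allows us to replace $-\infty$ by finite entries.

**Step 4:** Until $j$ is found, the bound remains at least a constant times $2^{-j}$ above its limit. The waiting times outgrow every computable function.

**Step 5:** An operation with operand $u_n$ keeps the residual at least a constant times $h_n$ for order $u_n/h_n$ steps. This gives the second conclusion. $\square$

**Corollary 4.2.** *For every rational $\theta_0\in\Theta$ and every computable admissible schedule, $U_\infty$ is not a computable real number.*

**Corollary 4.3.** *There is a computable sequence of rational potentials $\theta^{(1)},\theta^{(2)},\dots$ on $K_{2,4}$, with fixed label sets and a unique MAP labeling, such that the following holds under every admissible schedule. If the $e$-th Turing machine halts, the bound started from $\theta^{(e)}$ reaches the MAP value in finitely many steps. Otherwise it always exceeds that value by at least $1$.*

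## 5 Discussion and Conclusion

**Discussion. Comparison with Voráček and Werner (2024).** Their guarantee for edge-wise diffusion can be stated as follows.

**Theorem 5.1** (Voráček and Werner, 2024, Theorem 3.3). *For fixed finite potentials, cyclic max-sum diffusion converges to a fixed point. Within $\mathcal O(1/\epsilon)$ sweeps, it performs a sweep in which all updates are smaller than $\epsilon$.*

Their proof bounds the sum of all update sizes by an energy function. A finite sum forces small terms to appear, but it gives no estimate of the tail. Theorem 4.1 shows that the tail has no computable estimate.

It also shows that their stopping bound is optimal in a strong sense. If all updates in a sweep are below $\epsilon$, the residual at the start of that sweep is $\mathcal O(\epsilon)$. Hence their bound cannot be replaced by $\mathcal O(\omega(\lfloor1/\epsilon\rfloor)/\epsilon)$ for any computable rate $\omega$, even on one fixed instance.

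**Discussion on Assumption 2.1 and the scope of the result.** We use three properties of the schedule: bounded delays, doubly stochastic weights, and equal treatment of all labels at a node. We do not cover independent sampling of updates, whose delays are unbounded, or schedules that select individual labels. We also do not cover MPLP or general anisotropic weights.

The label sets are very large, the neighborhood of each allowed entry is very small, and arithmetic is exact. The theorem therefore rules out general guarantees and guarantees for almost all potentials. It does not predict behavior on typical applications. Finally, the limit in Corollary 4.2 is not the optimum of the linear programming relaxation, which is rational. Rates under the promise that the limit is optimal are a separate question.

**Conclusion.** Max-sum diffusion always converges, but it has no computable rate of convergence, even on six variables. The obstruction persists under perturbation of the potentials, damping, and arbitrary reordering within sweeps. Any rate for these methods must rely on further structure in the model.

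## Appendix A. Proofs of Lemmas 3.1 and 3.2

Constants in this appendix depend on the circuit, $B$ and $\beta$. They do not depend on the primes, the schedule or the initial levels. Norms are Euclidean. We write $w_b^1,w_b^2$ for the unary entries of $b^1,b^2$. If $o$ has no unary table, all terms involving these entries are omitted.

**Cells.** Index the cells of a register by a set $\Omega$, and let $Y_i\in\mathbb R^\Omega$ hold the cells of register $i$. Two cells are adjacent if they involve the same label $(i,\gamma)$ at the same node.

The cells split into connected clusters of bounded size, one for each $\gamma\in\Gamma$. Cayley neighbors give adjacent clusters, and adjacent clusters have Cayley distance at most two. The spectral gap therefore gives

$$\|x\|^2\le C\,\mathcal E(x)\quad\text{for all mean-zero }x,\qquad \mathcal E(x)=\sum_{a\sim a'}(x_a-x_{a'})^2. \tag{2}$$

Each site $\zeta$ has two **terminals**, namely the cells of $uo$ and $vo$ with hub label $(i,\zeta)$. Let $L$ be the least distance between terminals of different sites. Then $L\to\infty$ as the smallest prime grows. Indeed, a word of bounded length that is congruent to $-I$ modulo a large prime equals $-I$ over the integers, and a free group has no element of order two.

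Step $t$ adds the same two shifts to the terminals of all ports in a side $S$. Let $J_S(t)\in\mathbb R^\Omega$ place these shifts on the terminals of site $1$. It is zero unless $n_t=o$. If $S(i,\zeta)$ denotes the side containing port $(i,\zeta)$, then

$$Y_i(t+1)=A_tY_i(t)+\sum_{\zeta\in Z}\zeta\cdot J_{S(i,\zeta)}(t). \tag{3}$$

Here $Z$ acts by translation, and $A_t$ applies $W_t$ at every label of the form $(i,\gamma)$. The matrix $A_t$ is doubly stochastic, is the same for all registers, and commutes with $Z$.

**Doubled Networks.** For $Z'\subseteq Z$, take two copies of $\Omega$ and two extra cells for each site in $Z'$. Let $R_t$ apply $A_t$ to both copies. When $n_t=o$, it also applies $W_t$ to two groups at each site of $Z'$. Each group consists of the $u$-terminal of one copy, the $v$-terminal of the other copy, and one extra cell. Cells in a group count as adjacent in $\mathcal E$.

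Let $\mathbf 1_1,\mathbf 1_2$ be the indicators of the two copies, and let $\Pi$ be the orthogonal projection that removes the mean of each copy. Put $\delta_t(x)=\|x\|^2-\|R_tx\|^2$. The next estimate adapts a standard argument for time-varying averaging (Nedić et al., 2009).

**Lemma A.1.** *Suppose $x_{t+1}=(I-\Pi)x_t+\Pi R_tx_t$. Then $\sum_{t=s}^{s+B-1}\delta_t(x_t)\ge c\,\mathcal E(x_s)$. In particular, for some $\rho<1$,*

$$\|\Pi R_{t-1}\cdots\Pi R_s\Pi\|\le C\rho^{t-s}. \tag{4}$$

*If $Z'\ne\emptyset$ and the means of the two copies differ by $1$, the sum is at least a positive constant.*

*Proof.* Since $R=R_t$ is doubly stochastic,

$$\delta_t(x)=\sum_{a,l}R_{al}\big(x_l-(Rx)_a\big)^2=\sum_a\sum_{l<m}R_{al}R_{am}(x_l-x_m)^2.$$

The first expression gives $\beta\|x_{t+1}-x_t\|^2\le\delta_t(x_t)$. The second gives $\beta^2\sum(x_a-x_l)^2\le\delta_t(x)$, where the sum is over pairs with $R_{al}\ge\beta$.

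By Assumption 2.1, any two adjacent cells are joined by at most four such pairs during the window. Each pair is used a bounded number of times. Replacing $x_t$ by $x_s$ in these pairs costs at most $C\sum_t\delta_t(x_t)$, by the first estimate. This proves the first claim.

If both means vanish, (2) gives $\|x\|^2\le C\mathcal E(x)$, since every extra cell is adjacent to a terminal. In this case $\|x_{t+1}\|^2\le\|x_t\|^2-\delta_t(x_t)$, and (4) follows.

Finally, (2) places each cell of a copy within $C\sqrt{\mathcal E(x)}$ of the mean of that copy. If the means differ by $1$ and the copies are adjacent, then $\mathcal E(x)\ge c$. $\square$

### Proof of Lemma 3.1

**Step 1: Superposition.** Let $\bar y_i$ be the mean of $Y_i$. In Steps 1–4, the quantities $M_S,D_b,H$ are computed from $\bar y$. On a single copy of $\Omega$, we also write $\Pi$ for removal of the mean. Define

$$\phi_S(0)=0,\quad \phi_S(t+1)=A_t\phi_S(t)+\Pi J_S(t),\qquad \psi_i(t)=A_{t-1}\cdots A_0\Pi Y_i(0).$$

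By (3),

$$Y_i=\bar y_i\mathbf 1+\psi_i+\sum_\zeta\zeta\cdot\phi_{S(i,\zeta)}. \tag{5}$$

Put $J_t=\max_S\|J_S(t)\|$ and $\eta=\max\{\rho^{L/2},N^{-1/2}\}$. Then $\eta\to0$ as the primes grow.

Consider the contribution of $J_S(s)$ to $\phi_S(t)$ at a terminal of a site other than $1$. By (4) with $Z'=\emptyset$, it is at most $C\rho^{t-s}J_s$. If $t-s<L$, only the subtracted mean has reached that terminal, so it is also at most $2J_s/N$. In all cases it is at most $C\eta\rho^{(t-s)/2}J_s$. Moreover, $\|\psi_i(t)\|\le C\eta\rho^tH_0$.

Thus each terminal of a port of register $i$ in side $S$ equals $\bar y_i$, plus the corresponding site-$1$ terminal of $\phi_S$, plus an error of size at most

$$\chi_t=C\eta\Big(\rho^{t/2}H_0+\sum_{s<t}\rho^{(t-s)/2}J_s\Big). \tag{6}$$

The middle term is common to all ports of $S$. The maximum over $S$ therefore equals $M_S$ plus that term, up to $\chi_t$.

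**Step 2: One bridge.** Use the doubled network with $Z'=\{1\}$, and set

$$\xi_b=\big(\phi_{S_b},\ \phi_{S'_b},\ w_b^1-M_{S_b},\ w_b^2-M_{S_b}\big).$$

By Step 1, the max-marginals of $b^1,b^2$ are the corresponding entries of $\xi_b-D_b\mathbf 1_2$, up to the common constant $M_{S_b}$ and errors of size $\chi_t$. The shifts at this bridge are therefore the corresponding entries of $(R_t-I)(\xi_b-D_b\mathbf 1_2)$, up to $\mathcal O(\chi_t)$.

By (3), each mean moves by $\mathcal O(J_t/N)$. Hence

$$\xi_b(t+1)=\Pi R_t\big(\xi_b(t)-D_b(t)\mathbf 1_2\big)+\mathcal O(\chi_t+J_t/N). \tag{7}$$

Note that $\Pi R_t\mathbf 1_2=\Pi(R_t-I)\mathbf 1_2$ has bounded norm.

**Step 3: Stability.** We claim that $J_t\le KH_t$ for all $t$, for a constant $K$. Suppose this holds before time $t$. Then $H_{s+1}=(1+\mathcal O(K/N))H_s$ for $s<t$. For large $N$, (6) gives $\chi_s\le CK\eta H_s$ for $s\le t$.

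Applying (4) to (7) gives $\|\xi_b(t)\|\le C(1+K\eta)H_t$. Step 2 then gives $J_t\le C'(1+K\eta)H_t$, where $C'$ does not depend on $K$. Taking $K=2C'$ and $\eta\le1/K$ completes the induction.

Let $\xi^*(0)=0$ and $\xi^*(t+1)=\Pi R_t(\xi^*(t)-\mathbf 1_2)$. This sequence is bounded by (4), and it is the same for all bridges. Since $D_b$ changes by $\mathcal O(H_t/N)$ per step, (4) and (7) give

$$\xi_b(t)=D_b(t)\xi^*(t)+\mathcal O(\eta H_t).$$

Put $x_t=\xi^*(t)-\mathbf 1_2$, and define

$$I_b(t)=\tfrac12\langle\mathbf 1,J_{S'_b}(t)-J_{S_b}(t)\rangle,\qquad g_t=\tfrac12\langle\mathbf 1_2-\mathbf 1_1,(R_t-I)x_t\rangle .$$

Step 2 now yields

$$I_b(t)=g_tD_b(t)+\mathcal O(\eta H_t),\qquad |g_t|\le C. \tag{8}$$

**Step 4: The common speed is positive.** Let $g'_t=\langle\mathbf 1_2,(R_t-I)x_t\rangle$. Expanding the square gives

$$\|\xi^*(t+1)\|^2\le\|R_tx_t+\mathbf 1_2\|^2=\|\xi^*(t)\|^2-\delta_t(x_t)+2g'_t .$$

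By the last claim of Lemma A.1, the sum of $g'_t$ over any $\ell$ consecutive steps is at least $c\ell-C$. Since $R_t$ preserves the sum of all cells, $g_t-g'_t$ is half the increase of the sum of the two extra cells. These differences telescope, so the same lower bound holds for $g_t$.

**Step 5: Levels and time.** Let $\tilde N=N+|Z|$, or $\tilde N=N$ if $o$ has no unary table. Let $b(i,\zeta)$ be the bridge containing port $(i,\zeta)$, and define

$$\tilde y_i=\frac1{\tilde N}\Big(\langle\mathbf 1,Y_i\rangle+\frac12\sum_{\zeta}\big(w^1_{b(i,\zeta)}+w^2_{b(i,\zeta)}\big)\Big).$$

The shifts at each label sum to zero. Together with (3), this gives the exact identity

$$\tilde y_i(t+1)-\tilde y_i(t)=\frac1{\tilde N}\sum_b\nu_b(i)I_b(t).$$

Every $w_b^j$ is within $\mathcal O(H)$ of $\max\bar y$. Consequently,

$$\max\bar y-\tilde y_i=\frac N{\tilde N}(\max\bar y-\bar y_i)+\mathcal O(H/N). \tag{9}$$

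Replacing $\bar y$ by $\tilde y$ thus changes every $M_S$ by $\mathcal O(H/N)$.

Divide the steps into blocks of length $\lceil\sqrt N\rceil$. Give each block the duration $\sum g_t/\tilde N$, shared equally among its steps. By Step 4 and (8), each step has duration between $c/N$ and $C/N$.

Define $y$ and $Q_b$ by linear interpolation of $\tilde y$ and of $\tilde N^{-1}\sum_{s<t}I_b(s)$ between block boundaries. Within a block, the levels move by $\mathcal O(H/\sqrt N)$. Summing (8) over a block therefore proves (1), with error $\mathcal O(\eta H)$. The estimate of $y(0)$ follows from the definition of $\tilde y$ and (9), as the primes grow with the ratio of the initial level range to $H(y^0)$ fixed. To make it uniform in $y^0$, add to $y_i$ the constant $y_i^0-\tilde y_i^{\rm flat}$ whenever its initial depth is $\mathcal O(H(y^0))$, and treat deeper registers as described in the following remark.

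*Remark on deep registers.* For a register at depth $d\gg H$, (9) shows that $\tilde y_i$ and $\bar y_i$ differ by $\mathcal O(d/N)$. We remove this offset by calibrating the flat state. Keep the entries $w_b^j=M_{S_b}(y^0)$, and give all cells of register $i$ the common value for which $\tilde y_i=y_i^0$ exactly. This value is $y_i^0+\mathcal O((d+H)/N)$, and it is rational when $y^0$ is. The calibration changes each $M_S$ by $\mathcal O(H/N)$, so Steps 1–4 are unaffected. Throughout the paper, the flat state is understood with this calibration. The added constants above are then zero, and $\|y(0)-y^0\|_\infty\le H(y^0)/N$ for every $y^0$.

By (5) and Step 3, each cell is within $CH$ of the mean of its register. Every table contains cells of every register. Together with the bounds on $w_b^j$ and $J_t$, this proves claims 1 and 2.

If the residual is $r$, adjacent cells differ by at most $r$. Every cell is then within $Nr$ of its register mean. Comparing the two edge max-marginals of $b^1$ gives $|D_b(\bar y)|\le(2N+1)r$, which proves claim 3. $\square$

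### Proof of Lemma 3.2

Consider the complete blocks in the interval, and let $t_0$ be their first step. By (6) and (9), the twin terminals attain the maxima in all four sides once $\eta$ is small compared with $\varepsilon$.

Let $V$ consist of $Y_{p^+}$, $Y_{p^-}$ and the four unary entries of $b,b'$. It evolves by the doubled network with $Z'=\{1,\zeta_0\}$, plus shifts at the other sites. Those shifts are equal in the two copies.

Let $P$ exchange the two copies and the two extra cells at each site. Let $T$ translate by $\zeta_0$, which exchanges the two sites because $\zeta_0^2=1$. These maps commute with each other and with $R_t$. Put

$$V^\circ=(I-T)(I-P)V.$$

The factor $I-P$ cancels the common shifts, so $V^\circ(t+1)=R_tV^\circ(t)$. The factor $I-T$ makes both means zero. By (5) and Step 3, $\|V^\circ(t_0)\|\le CH_{t_0}$. Hence (4) gives $\|V^\circ(t)\|\le C\rho^{t-t_0}H_{t_0}$.

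At a step at $o$, the quantity $-2(I_b-I_{b'})$ is the change in the sum of the two site-$1$ terminals in the first copy of $V^\circ$. At other steps it is zero. Thus $\sum_t|I_b(t)-I_{b'}(t)|\le CH_{t_0}$, and the complete blocks change $Q_b-Q_{b'}$ by $\mathcal O(H_{t_0}/N)$. Each of the two partial blocks contributes $\mathcal O(H/\sqrt N)$. The lemma follows for large primes. $\square$

## Appendix B. Proof of Lemma 3.3

**Step 1: Operations as modes.** We store the data $z_i$, a buffer $z_{\rm b}$ and a scale $h$. Let $z$ be the vector of all these values. For the data and the buffer, put $s_i=\min\{z_i/h,100\}$.

Each operation is split into three **modes**. A mode $q$ moves $z$ in an integer direction $v_q$.

| Operation | First mode | Second mode | Third mode |
|---|---|---|---|
| halve $i$ | $-2e_i+e_{\rm b}$ | $e_i-e_{\rm b}$ | $-e_h$ |
| double $i$ | $-e_i+2e_{\rm b}$ | $e_i-e_{\rm b}$ | $-e_h$ |
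| compare $i,j$ | $-e_i-e_j+e_{\rm b}$ | $e_i+e_j-e_{\rm b}$ | $-e_h$ |

Each transition $q\to q'$ has a **guard** $f_{qq'}(s)$ and should occur when the guard is near zero. The guards for leaving the three modes are $s_i-2$, $s_{\rm b}-2$ and $66-s_{\rm b}$, respectively. The first mode of a comparison has two exits, with guards $s_i-2$ and $s_j-2$. They lead to separate copies of the remaining two modes.

We represent mode $q$ by a vector $X$ near the unit vector $e_q$. With $\mathrm{clip}$ denoting truncation to $[0,1]$, define

$$\pi_q(X)=\frac{(X_q-0.1)_+}{\max\{1/2,\ \sum_p(X_p-0.1)_+\}},\qquad a_{qq'}=\mathrm{clip}\big(\max\{1-f_{qq'}(s),\,10X_{q'}-1\}\big),$$

$$\Phi(X,s)=\sum_q\pi_q(X)\Big(e_q+\sum_{q\to q'}a_{qq'}(e_{q'}-e_q)\Big).$$

Also fix a continuous $G:\mathbb R\to[-3,1]$ with $G=-3$ on $(-\infty,1/4]$ and $G=1$ on $[1/2,\infty)$.

**Step 2: The circuit.** There is a top register $\top$, and the **depth** of register $i$ is $d_i=y_\top-y_i$. The values $z$ are the depths of **stored registers**. For each mode there is a control register, whose depth $x_q$ defines $X_q=x_q/h-2$.

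*Reads.* A read of a set $R$ of registers, with integer coefficients $c_R(i)$ and $c_R(\top)=0$, is the following bridge. Its second side has one port of each $i\in R$. Its first side has $\mu+c_R(i)+\mathbf 1[i\in R]$ ports of every register $i$, where $\mu$ is an even integer larger than all $|c_R(i)|$.

While all depths other than that of $\top$ are positive, this bridge has $D=\min_{i\in R}d_i$. It contributes $c_R(i)\dot Q$ to $\dot d_i$ and $-\mu\dot Q$ to $\dot y_\top$. Stored registers have coefficient zero in every read, so reads do not change $z$ at all.

*Trackers.* Fix a small rational $\kappa>0$. On the compact set where $X_q\in[-1,2]$ and $s_i\in[0,100]$, approximate each coordinate of $\Phi$, and each $G(X_q)$, within $\kappa$ by a function

$$c_0+\sum_lc_l\min\{\ell_l(X,s),0\}$$

with rational coefficients and rational affine forms $\ell_l$. Such functions are dense in the continuous functions on a compact set (Leshno et al., 1993). Call the approximations $\hat\Phi$ and $\hat G_q$. Choose an integer $K>1+\max|\ell_l|$.

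A **tracker** is a register whose read coefficients give it the drift $\Lambda(\text{target}-\text{depth})$. Its target is a rational combination of minima of other depths. We use three layers of trackers.

1. Two registers track $100h$ and $Kh$. Reading $z_i$ together with the first supplies $hs_i$.
2. For each $l$, a register tracks $Kh+h\ell_l(X,s)$. Reading it together with the tracker of $Kh$, and subtracting $Kh$, supplies $h\min\{\ell_l,0\}$.
3. For each mode, a **gate** tracks $h/4-\kappa h\hat G_q$.

Each mode also has twins $p_q^\pm$. They are read only as a pair, and both receive the drift $\Lambda(h/4-\min\{d_{p_q^+},d_{p_q^-}\})$. The control registers receive the drift $\lambda(2h+h\hat\Phi_q-x_q)$. The integers $\lambda,\Lambda\ge1$ are chosen to clear all denominators.

*Switches.* For each mode $q$, connect its twins by a switch $(b,b')$ and add one port of its gate to $S_b$. If $v_q(i)>0$, add $v_q(i)$ ports of stored register $i$ to each of $S_b$ and $S'_{b'}$. If $v_q(i)<0$, add $|v_q(i)|$ ports to each of $S'_b$ and $S_{b'}$.

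*Padding.* Choose $2^k$ larger than every port count by at least two. Divide the unused ports of each register as evenly as possible between the sides of one last bridge. Outside their switch, place twins identically. Both sides of the last bridge contain $\top$, so it has $D=0$. The top and stored registers have even port counts, so it does not move them.

Writing $T_q=Q_b-Q_{b'}$ for the switch of mode $q$, we obtain the exact equation

$$\dot z=\sum_qv_q\dot T_q. \tag{10}$$

Let $z_{\min}$ be the least initial datum. The levels $y^0$ have $y_\top=0$, the prescribed data, $h=10^{-5}z_{\min}$, $z_{\rm b}=65h$, and $X$ at the initial mode. All trackers and twins are at their targets.

**Step 3: Dynamics of the circuit.** We choose the parameters in the order $\kappa,\lambda,\Lambda,\mu,\varepsilon$. We claim that, as long as $z_i\ge h/2$ and $X_q\in[-1,2]$ for all $i,q$:

- **(a)** $h\le H\le Ch$ and $ch\le-\dot y_\top\le Ch$.
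- **(b)** $|\dot T_q|\le4\kappa h$. If $X_q\ge1/2$, then $\dot T_q\ge\kappa h/2$. If $X_q\le1/4$, the switch of $q$ is off.
- **(c)** $\dot X=\lambda(\Phi(X,s)-X+e)$ with $\|e\|_\infty\le C_0\kappa$, where $C_0$ depends only on the program.

We verify these claims together with the tracking estimates below, by showing that none can be the first to fail.

Composing the targets assigns to each tracker an ideal depth, which is a Lipschitz function of $z$ and $x$. These arguments move at speed $\mathcal O(h)$, with a constant independent of $\Lambda$. The error $E$ of a tracker therefore satisfies

$$\dot E=-\Lambda E+\Lambda\cdot\mathcal O(\text{errors in earlier layers})+\mathcal O(h).$$

The last term includes the switch currents and, for small $\varepsilon$, the error in (1). The same equation holds for the smaller twin depth. By induction over the layers, bounds of the form $|E|\le C'h/\Lambda$ are invariant.

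For large $\Lambda$, all tracking errors, and their effects on $h\hat\Phi$ and $h\hat G_q$, are thus at most $\kappa^2h$. All depths other than that of $\top$ are positive, and every read has $D$ between $h/8$ and $Ch$. The read of $\{h\}$ has $D=h$. This proves (a).

For a fixed switch, let $\Delta=y_{p^-}-y_{p^+}$ and $w=(y_{\rm gate}-y_{p^+})_+$. The stored registers lie below the twins, so $D_{b'}=-\Delta$ and $D_b=-\Delta+w$. Hence

$$y_{\rm gate}-y_{p^+}=\kappa hG(X_q)+\Delta_++\mathcal O(\kappa^2h),$$

$$\dot\Delta=-4\Delta+2w+\mathcal O(\varepsilon H),\qquad \dot T_q=w+\mathcal O(\varepsilon H).$$

At $\Delta=2\kappa h$, we have $\dot\Delta\le-2\kappa h+\mathcal O(\kappa^2h)$. At $\Delta=-2\kappa h$, we have $\dot\Delta\ge7\kappa h$. Since $\dot h=\mathcal O(\kappa h)$, the bound $|\Delta|\le2\kappa h$ is invariant. The displayed equations now give (b). Differentiating $X_q=x_q/h-2$ gives (c).

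**Step 4: One mode.** Take $\kappa$ so small that $C_0\kappa\le0.005$. Suppose a mode $q$ starts with $\|X-e_q\|_\infty\le0.01$ and all its guards at least $3$. Suppose also that, along the ray in direction $v_q$ and up to errors $\mathcal O(\kappa h)$:

- one guard $f=f_{qq'}$ decreases to $-1$;
- until then, any other guard of $q$ is at least $3$, and all $z_i\ge h/2$;
- while $f\in[-1,2]$, all guards of $q'$ are at least $3$.

The mode then proceeds in three stages.

Until $f$ reaches $1$, we have $\Phi=e_q$. By (c), $X$ remains within $0.01$ of $e_q$.

Next, $\Phi$ lies on the segment $[e_q,e_{q'}]$. Here we use that neither $q$ nor $q'$ is a successor of $q'$. By (c), $X$ remains within $0.01$ of this segment. While $X_{q'}\le1/5$, claim (b) gives $\dot T_q\ge\kappa h/2$, and all other switches are off. Therefore, after finite time, either $X_{q'}=1/5$ or $f=-1/2$.

In the following six time units, $z$ moves by $\mathcal O(\kappa h)$ and the guards move by $\mathcal O(\kappa)$. During this time $\Phi=e_{q'}$. Indeed, in the first case $X_{q'}$ remains at least $1/5$, and in the second case $f$ remains negative. By (c), $X$ comes within $0.01$ of $e_{q'}$, and we end the mode there, with $f\in[-1,2]$.

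All switches other than those of $q$ and $q'$ are off throughout. That of $q'$ is off until the last stage. By Lemma 3.2 and (10), throughout the mode,

$$z=z_{\rm start}+Tv_q+\mathcal O(\kappa h_{\rm start}),\qquad T\ge0. \tag{11}$$

This justifies the error allowed above, independently of how long the mode lasts. By (a) and (b), the top level falls by at least $cT$ and at most $C(T+h_{\rm start})$, where $T$ is the increase of $T_q$ before the last stage.

**Step 5: One operation.** Suppose an operation starts at scale $h_n$, with $h_n\le z_{\rm b}\le70h_n$ and all data at least $1000h_n$. For a comparison, suppose also that the operands differ by at least $1000h_n$. For small $\kappa$, the hypotheses of Step 4 hold for the three modes in turn.

The first mode drains its operand, or the smaller operand, to $[h,4h]$. In a comparison it therefore takes the correct exit. The buffer then exceeds $400h$. The second mode drains the buffer to $[h,4h]$. The third lowers $h$ until $z_{\rm b}/h\in[64,67]$.

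By (11), $h$ stays in $[h_n/100,\,2h_n]$ and ends at a value $h_{n+1}\le h_n/8$. Every datum ends within $100h_n$ of the result of applying the exact operation to the starting data. The top level falls by an amount comparable to the operand.

**Step 6: All operations.** After $n$ exact operations, every datum is at least $2^{-n}z_{\min}$. In contrast, $h_n\le2\cdot10^{-5}8^{-n}z_{\min}$. Exact operations preserve relative errors, and operation $n$ adds a relative error of at most

$$\frac{100h_n}{2^{-n-1}z_{\min}}\le0.004\cdot4^{-n}.$$

For small $\varepsilon$, all data therefore remain within $1\%$ of their exact values. Since the execution is separated, the hypotheses of Step 5 hold for every $n$ by induction. Together with (a), this proves the lemma. $\square$

## Appendix C. Proofs for Section 4

### Proof of Theorem 4.1

**Step 1: The program.** Counter machines with increments, decrements and zero tests simulate Turing machines (Minsky, 1967). Fix one that lists, without repetition, the set

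$$\mathcal K=\{2^e(2l+1):\text{ Turing machine }e\text{ halts on input }l\}.$$

It does so by simulating the computations, so it cannot list an element in fewer steps than the corresponding computation takes.

We simulate this machine by a register program. After $m$ machine steps, a counter with value $a$ is stored as $2^{-m-a}$, and a reference register holds $\frac34 2^{-m}$. An increment is a halving and a decrement is a doubling. A zero test is a comparison with the reference, and the two operands differ by a factor of at least $4/3$. After each machine step, all counter registers and the reference are halved.

One further **payout register** starts at $1$. Whenever the machine lists $j$, it moves this register to $2^{-j}$ by repeated halving or doubling. It keeps the current exponent in a counter for this purpose. The last operation of this move has operand $2^{-j\pm1}$. We call it the payout for $j$.

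Take the circuit and the levels $y^0$ given by Lemma 3.3. Choose $\varepsilon$ small enough for that lemma and so that $\varepsilon H\le\frac12\max_b|D_b|$. Then fix primes for which Lemmas 3.1 and 3.2 hold. From now on, constants may depend on this fixed model.

**Step 2: Finite movement.** Apart from operations on the payout register, machine step $m$ uses a bounded number of operands of size $\mathcal O(2^{-m})$. Moving the payout register from $2^{-j'}$ to $2^{-j}$ uses operands with sum $\mathcal O(2^{-j}+2^{-j'})$. No element is listed twice, so $\sum_nu_n<\infty$.

By Lemmas 3.1 and 3.3, the sum of $H$ over all steps is at most a constant times the total decrease of the top level. It is therefore bounded, uniformly over admissible schedules and initial states near $y^0$. By claim 2 of Lemma 3.1, the absolute shifts applied to any entry have sum at most a constant $V$. In particular, the iterates converge.

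**Step 3: Finite potentials.** Let $\Theta$ consist of the potentials whose allowed entries are near $y^0$ and whose other entries lie more than $2V$ below all allowed entries. This set is open and nonempty.

Every label occurs in an allowed entry of each table at its node. By induction on $t$, no other entry ever attains a max-marginal. The shifts, bounds and residuals thus coincide with those of the model with $-\infty$ entries.

**Step 4: Slow convergence.** By Lemma 3.3, operation $n$ lasts at least $cu_n/h_n\ge c4^n$ steps, up to rounding. For large $n$, it therefore starts after step $n$. By claim 1 of Lemma 3.1, it lowers $U$ by at least $cu_n-Ch_n$, which is at least $c'u_n$ for large $n$.

Let $\omega$ be a computable rate, and put

$$t(l)=\min\{t\ge l:\ \omega(t)\le4^{-l^2}\}.$$

This function is computable, nondecreasing and unbounded. Some Turing machine $e$ halts on every input $l$ after more than $t(l)$ steps. For large $l$, the payout for $j_l=2^e(2l+1)$ thus starts after step $t(l)$.

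Since $U_t$ is nonincreasing, all $t$ with $t(l-1)\le t\le t(l)$ satisfy

$$\frac{U_t-U_\infty}{\omega(t)}\ge c\,2^{-2^e(2l+1)}\,4^{(l-1)^2}.$$

The right side tends to infinity, which proves the first conclusion.

**Step 5: Stopping time.** Let operation $n$ be the payout for $j_l$, so $n\ge t(l)$. The numbers $h_n$ decrease. By claim 3 of Lemma 3.1, the residual therefore exceeds $\epsilon_l=c_1h_n$ at all times up to the end of this operation, for a constant $c_1>0$. The operation lasts at least $cu_n/h_n$ steps, so

$$\epsilon_l\,t_{\epsilon_l}\ge c\,2^{-j_l}.$$

Moreover, $\epsilon_l\le C8^{-t(l)}$. For large $l$ this gives $\omega(\lfloor1/\epsilon_l\rfloor)\le\omega(t(l))\le4^{-l^2}$. Since $j_l$ is linear in $l$, the second conclusion follows. $\square$

### Proof of Corollary 4.2

The sequence $U_t$ is computable. If $U_\infty$ were computable, we could compute rationals $r_t$ with $0<r_t-(U_t-U_\infty)<2^{-t}$. Then $\omega(t)=\min_{s\le t}r_s$ would be a computable rate with $U_t-U_\infty\le\omega(t)$. This contradicts Theorem 4.1. $\square$

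### Proof of Corollary 4.3

Use the encoding of Step 1 for a universal counter machine with input $e$ in one counter. The payout register is left untouched unless the machine halts. If it halts, the program alternately halves and doubles that register forever. The circuit and the primes do not depend on $e$. The initial flat state is rational, computable from $e$, and bounded uniformly in $e$.

If the machine does not halt, $\sum_nu_n$ is bounded independently of $e$. All table maxima then remain above $-K+1$, for a fixed integer $K$. If it halts, $\sum_nu_n=\infty$, and all table maxima tend to $-\infty$. Since steps preserve scores, the existence of a halting input shows that no labeling uses only allowed entries.

Add a label $\ast$ at every node, allow it only together with $\ast$, and give all its allowed entries the value $-K$. These entries never move and do not affect the others. In the non-halting case, $U_t$ always exceeds the score of the all-$\ast$ labeling by at least $1$. In the halting case, every table maximum equals $-K$ after finitely many steps.

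It remains to make the other entries finite. In the non-halting case, and in the halting case up to the first time all table maxima equal $-K$, the top level falls by a bounded amount. As in Step 2, the total movement over these times is bounded uniformly in $e$ and in the schedule. A single sufficiently negative value can therefore replace $-\infty$ without changing these parts of the runs.

We choose that value low enough that the all-$\ast$ labeling is the unique MAP labeling. Once the bound reaches its score, it remains there by monotonicity. $\square$
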